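# The Exact Value of Dark Knowledge in Cross-Domain Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the smallest excess risk that any student can reach by distilling a linear teacher across covariate and model shift, in a high-dimensional model with Gaussian parameters. The teacher has one output related to the student's task and $K$ further outputs trained on independent tasks. These $K$ outputs say nothing about the target, but they reveal the directions in which the teacher can be trusted. The optimal risk is an explicit function of $K/M$, where $M$ is the dimension, and it is attained by a student that knows nothing about the source domain. The unrelated outputs are worthless when $K=o(M)$. Outside one degenerate case, they strictly help once $K$ is proportional to $M$. As $K/M\to\infty$, they make a well-tuned teacher as valuable as its whole training set. For several teachers the contributions combine by free convolution, which also gives the exact limit of data-free model merging.

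## 1. Introduction

Knowledge distillation (KD) (Hinton et al., 2015) lets a student with few labels borrow from a teacher whose training data it cannot see. Often the teacher was trained on a different domain. Li et al. (2026) studied this situation for linear regression. Given a teacher $\beta_{\mathsf t}$ and $N_2$ target samples $(X_2,y_2)$, their student minimizes

$$\xi\|X_2^\top(\beta_{\mathsf t}-\beta)\|^2+(1-\xi)\|y_2-X_2^\top\beta\|^2+N_2\lambda_{\mathsf s}\|\beta\|^2. \tag{1}$$

They computed its asymptotic risk and showed that, under a nondegeneracy condition, some real $\xi$ beats $\xi=0$ even for a large shift.

This shows that one rule helps. It leaves open how much a teacher is worth. What is the best risk of *any* student, and how does it compare with having the source data?

The difficulty is that a teacher is accurate in directions well covered by its training inputs and inaccurate in the others. A student who never sees those inputs cannot tell the two kinds apart. We show that the answer depends on a quantity absent from the single-output model, namely the number of outputs of the teacher. All outputs were fitted on the same inputs, so together they carry an imprint of those inputs. This holds even when the other tasks are independent of the student's. Our contributions are the following.

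- **The exact limit of cross-domain KD.** We find the asymptotically optimal risk over all measurable students (Theorem 3.1). The teacher may be trained by ridge regression, ridgeless regression or gradient flow.
- **An optimal source-free student.** It uses one imitation weight for each spectral band of the teacher's Gram matrix and learns these weights from the target sample (Theorem 3.2).
- **The value of unrelated outputs.** They begin to help exactly at the scale $K\asymp M$, and they can close the whole gap to data pooling (Corollary 3.4). The improvement can be by an unbounded factor. They also keep a teacher useful at its double descent peak (Section 4).
- **Several teachers.** Their precisions add freely (Theorem 5.1).

The main work is the lower bound. Given the other outputs, the joint law of the relevant output and the target is a continuous mixture of Gaussians, indexed by the unknown source geometry. A nonlinear student might exploit this mixture. We rule that out by proving that its conditional score is asymptotically linear (Proposition A.3). Proofs are in the appendix.

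### 1.1. Related Works

**Theory of KD.** Exact risks of specific linear students appear in Ildiz et al. (2025), Moniri & Hassani (2025) and Li et al. (2026). Dang et al. (2026a,b) find and estimate the best scalar mixing weight. Lecoiu et al. (2026) prove that self-distillation is optimal within the class of spectral shrinkage estimators. These works treat a single output and optimize over restricted families of students. The benefit of a teacher's other outputs, called dark knowledge, is usually attributed to similarity between classes (Hinton et al., 2015) or to variance reduction (Menon et al., 2021). In our model the other tasks have no similarity to the target.

**Model merging and transfer.** Jin et al. (2023) merge models using their input covariances. The idea of replacing those covariances by Gram matrices of the weights appears in Hameed et al. (2026) and Xu et al. (2026), who justify it as an approximate proportionality. We determine how much such a matrix reveals and how to use it optimally. Dobriban & Sheng (2020) quantify the loss of scalar-weighted averaging relative to pooling. Arjevani & Shamir (2015) prove a worst-case one-round communication barrier of order $M^2$ bits, the same order as the size of a teacher with $K\asymp M$. In meta-learning (Jin et al., 2024), other tasks help because they reveal an unknown prior. Here the prior is known.

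**Rotationally invariant estimation.** The overlap law in Section 2.2 is due to Ledoit & Péché (2011). Our proof also uses two standard ideas: integration by parts on a compact matrix group (e.g., Collins et al., 2009) and the argument behind the van Trees inequality (Gill & Levit, 1995).

### 1.2. Notations

The symbols $\|\cdot\|$ and $\|\cdot\|_{\mathsf F}$ denote the Euclidean or operator norm and the Frobenius norm. We write $V^+$ for the pseudoinverse and ESD for empirical spectral distribution. Free additive and multiplicative convolution are $\boxplus$ and $\boxtimes$. Positive constants $c,C$ do not depend on $M$ or on the band width $\delta$. We set $0/0=0$.

## 2. Preliminaries

### 2.1. Problem setup

The source and target inputs are $X_1\in\mathbb R^{M\times N_1}$ and $X_2\in\mathbb R^{M\times N_2}$. There are $K+1$ source tasks and one target task:

$$y_1^{(k)}=X_1^\top\beta_1^{(k)}+\varepsilon_1^{(k)}\quad(0\le k\le K),\qquad y_2=X_2^\top\beta_2+\varepsilon_2 .$$

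**Teacher Model.** With $S=X_1X_1^\top/N_1$ and a filter $\varphi$, the teacher's weights are

$$\beta_{\mathsf t}^{(k)}=\varphi(S)X_1y_1^{(k)}/N_1 .$$

Ridge regression has $\varphi(s)=1/(s+\lambda_{\mathsf t})$. Ridgeless regression has $\varphi(s)=1/s$ for $s>0$. Gradient flow up to time $T$ has $\varphi(s)=(1-e^{-Ts})/s$.

**Student Model.** A student is any measurable function $\hat\beta$ of $(\beta_{\mathsf t}^{(0)},\dots,\beta_{\mathsf t}^{(K)},X_2,y_2)$. Seeing the weights is equivalent to seeing the teacher's predictions on $M$ linearly independent unlabeled inputs. With $\Sigma_2$ the target covariance, the excess risk is

$$\mathbf{ER}(\hat\beta)=\|\Sigma_2^{1/2}(\hat\beta-\beta_2)\|^2.$$

**Assumption 2.1.** The vectors $\beta_2,\beta',\beta_1^{(1)},\dots,\beta_1^{(K)}$ are $\mathcal N(0,I/M)$, and

$$\beta_1^{(0)}=\rho\beta_2+\sqrt{1-\rho^2}\,\beta',\qquad \rho\in[-1,1].$$

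The noises are $\varepsilon_1^{(k)}\sim\mathcal N(0,\sigma_1^2I)$ and $\varepsilon_2\sim\mathcal N(0,\sigma^2I)$. The numbers $\sigma^2$ and $\lambda_*=\sigma_1^2M/N_1$ are fixed and positive. The vectors $\beta_2,\beta',\beta_1^{(1)},\dots,\beta_1^{(K)}$, the noises, $X_1$ and $X_2$ are mutually independent.

**Assumption 2.2.**

(a) $X_1=O\bar X_1$, where $\bar X_1$ is deterministic and $O$ is Haar orthogonal. The eigenvalues of $S$ lie in a fixed compact set $\mathcal S$ on which $\varphi$ is continuous and positive. The ESD of $S$ converges to $\mu$, and $\operatorname{rank}(S)/M\to\alpha:=\mu((0,\infty))>0$.

(b) $X_2=\Sigma_2^{1/2}Z_2$. The entries of $Z_2$ are i.i.d. from a fixed law with mean zero, variance one and all moments finite. The matrix $\Sigma_2$ is deterministic, $cI\preceq\Sigma_2\preceq CI$, and its ESD converges to $\mu_2$.

(c) $M/N_2\to\gamma_2\in(0,\infty)$ and $K/M\to\kappa\in[0,\infty)$.

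The parameter $\rho$ measures model shift, and $\lambda_*$ is the teacher's Bayes-optimal ridge penalty. The rotation $O$ expresses that the student does not know the orientation of the source inputs. It is automatic for isotropic Gaussian source inputs, and Remark 3.3 gives a version without it. Random source designs are covered by conditioning on $\bar X_1$. Ridgeless teachers are covered when the nonzero eigenvalues of $S$ stay away from zero.

The outputs $1,\dots,K$ are jointly independent of $(\beta_2,X_2,y_2)$, so on their own they are useless to the student.

### 2.2. Random matrix theory

Define

$$f(s)=s\varphi(s),\qquad v(s)=s(s+\lambda_*)\varphi(s)^2,\qquad W=\frac MK\sum_{k=1}^K\beta_{\mathsf t}^{(k)}\beta_{\mathsf t}^{(k)\top},$$

with $W=0$ if $K=0$. Given $X_1$, the matrix $W$ is a sample covariance matrix with population covariance $v(S)$. For $\kappa>0$, let $m(z)$ be the Stieltjes transform that solves

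$$z=-\frac1m+\frac1\kappa\int\frac{v}{1+mv}\,d\mu .$$

**Lemma 2.3.** *For $\kappa>0$ there is a pair of bounded nonnegative random variables $(s,w)$, with $s\sim\mu$, such that for every continuous $h$,*

$$\mathbb E\frac{h(s)}{w-z}=-\frac1z\int\frac{h}{1+m(z)v}\,d\mu . \tag{2}$$

*For $\kappa=0$, take $s\sim\mu$ and $w=0$. In both cases $\mathbb P(w=0)=1-\min(\kappa,\alpha)$. If $J=\{0\}$ or $J$ is an interval in $(0,\infty)$, then in probability*

$$M^{-1}\operatorname{Tr}[h(S)\mathbf 1_J(W)]\to\mathbb E[h(s)\mathbf 1_J(w)]. \tag{3}$$

An eigenvalue $w$ of $W$ is thus a noisy observation of an eigenvalue $s$ of $S$. Stieltjes inversion of (2) gives the conditional law:

$$\mathbb P(ds\mid w)\propto\frac{v(s)\,\mu(ds)}{|1+m(w)v(s)|^2}\quad(w>0),\qquad \mathbb P(ds,\,w=0)=\frac{\mu(ds)}{1+m_0v(s)}. \tag{4}$$

Here $m_0\in(0,\infty]$ is determined by $\int(1+m_0v)^{-1}d\mu=1-\min(\kappa,\alpha)$, with $\infty\cdot0=0$.

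Finally, for a random variable $g\in[0,1]$, let $\Psi(g)$ be the unique solution $R\ge0$ of

$$R=\int\frac{x}{1+\dfrac{x}{\gamma_2(\sigma^2+R)}}\,\nu(dx),\qquad \nu=\operatorname{Law}(g)\boxtimes\mu_2 . \tag{5}$$

When $\Sigma_2=I$, the measure $\nu$ is simply the law of $g$.

## 3. Theoretical Analysis

### 3.1. The optimal risk

**Theorem 3.1.** *Under Assumptions 2.1–2.2,*

$$\lim_{M\to\infty}\ \inf_{\hat\beta}\ \mathbb E\,\mathbf{ER}(\hat\beta)=R_\kappa:=\Psi\big(g(w)\big),\qquad g(w)=1-\rho^2\,\frac{\mathbb E[f(s)\mid w]^2}{\mathbb E[v(s)\mid w]} .$$

*The infimum is over all students, including those that know $\bar X_1,\varphi,\rho,\Sigma_2$ and both noise levels.*

The number $g(w)$ is the fraction of the target's variance left unexplained along an eigenvector of $W$ with eigenvalue $w$. For ridge regression with $\lambda_{\mathsf t}=\lambda_*$ we have $f=v$. Then $g(w)=1-\rho^2/(w|m(w)|^2)$ for $w>0$, where $1/(w|m(w)|^2)$ is the Ledoit–Péché shrinkage of $w$.

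Three benchmarks have the same form:

$$R_{\rm base}=\Psi(1),\qquad R_0=\Psi\Big(1-\rho^2\frac{(\mathbb Ef(s))^2}{\mathbb Ev(s)}\Big),\qquad R_{\rm pool}=\Psi\Big(1-\frac{\rho^2s}{s+\lambda_*}\Big).$$

They are the optimal limiting risks with no teacher, with the single output $\beta_{\mathsf t}^{(0)}$, and with all the source data. In particular, $R_0$ is a lower bound for the student (1), however $\xi$ and $\lambda_{\mathsf s}$ are tuned.

### 3.2. A source-free optimal student

Fix $\delta\in\{1/2,1/4,\dots\}$. Partition $[0,\infty)$ into the bands $J_0=\{0\}$, $J_j=((j-1)\delta,j\delta]$ for $1\le j\le\delta^{-2}$, and a last band $(1/\delta,\infty)$. Put

$$P_j=\mathbf 1_{J_j}(W),\qquad n_j=\operatorname{Tr}P_j,\qquad \beta_{\mathsf t,j}=P_j\beta_{\mathsf t}^{(0)}.$$

1. For each band, let $\hat\xi_j$ minimize $\|y_2-\xi X_2^\top\beta_{\mathsf t,j}\|^2$ subject to $\xi^2M\|\beta_{\mathsf t,j}\|^2\le n_j$. Take $\hat\xi_j=0$ if $X_2^\top\beta_{\mathsf t,j}=0$.
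2. Set $\hat g_j=1-\hat\xi_j^2M\|\beta_{\mathsf t,j}\|^2/n_j$, $\ \tilde G=\sum_j\hat g_jP_j$ and $\beta_0=\sum_j\hat\xi_j\beta_{\mathsf t,j}$.
3. Output
$$\beta_{\mathsf s}=\beta_0+\tilde GX_2\big(X_2^\top\tilde GX_2+M\sigma^2I\big)^{-1}(y_2-X_2^\top\beta_0).$$

When all $\hat g_j>0$, this student minimizes

$$\|y_2-X_2^\top\beta\|^2+M\sigma^2\sum_j\hat g_j^{-1}\|P_j\beta-\hat\xi_j\beta_{\mathsf t,j}\|^2 .$$

It follows the teacher closely in the bands where the teacher has proved reliable.

**Theorem 3.2.** *Under Assumptions 2.1–2.2,*

$$\lim_{\delta\to0}\limsup_{M\to\infty}\big|\mathbb E\,\mathbf{ER}(\beta_{\mathsf s})-R_\kappa\big|=0 .$$

The only model parameter this student uses is the target noise-to-signal ratio $\sigma^2$.

*Remark 3.3.* Suppose $X_2$ is standard Gaussian. The student $\beta_{\mathsf s}$ is rotation equivariant, so its risk is the same for every fixed $O$. Theorem 3.2 then holds for any deterministic source design satisfying the spectral conditions. Since a supremum dominates an average, $R_\kappa$ is also the exact limiting minimax risk over source orientations.

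### 3.3. The value of unrelated outputs

**Corollary 3.4.** *Let $\rho\ne0$. Then $R_\kappa$ is nonincreasing in $\kappa$, and $R_{\rm pool}\le R_\kappa\le R_0<R_{\rm base}$. Moreover:*

*(i) For every $\kappa>0$, we have $R_\kappa<R_0$ if and only if $v(s)$ is not almost surely constant.*

*(ii) If $v$ is injective on $\mathcal S$, then $R_\kappa\to R_{\rm pool}$ as $\kappa\to\infty$. This covers ridgeless teachers and ridge teachers with $\lambda_{\mathsf t}\ge\lambda_*/2$.*

*(iii) For the ridge teacher with $\lambda_{\mathsf t}=\lambda_*$, we have $R_\kappa-R_{\rm pool}\le C/\kappa$, with $C$ independent of $\kappa$.*

## 4. Two explicit regimes

At small noise the optimal risk is elementary.

**Corollary 4.1.** *Take a ridgeless teacher, $\rho=1$, $\Sigma_2=I$ and $\alpha<1$. Put $\kappa'=\min(\kappa,\alpha)$. Then*

$$\lim_{\sigma\to0}\lim_{\lambda_*\to0}R_\kappa=(1-\alpha)\,\frac{(1-\kappa'-1/\gamma_2)_+}{1-\kappa'} .$$

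For example, take Gaussian inputs with $N_1=N_2=M/2$. The student (1) lies in the span of $X_2$, so its risk is at least $1/2$. The best student of a single output has risk $1/4$. With $K\ge M/2$ unrelated outputs, the optimal risk is $0$.

Li et al. (2026) found that, for fixed $\xi\neq0$, the ridgeless student's risk diverges at the teacher's interpolation threshold. The next result shows that no student can benefit from a single output there, whereas a multi-output teacher remains useful.

**Corollary 4.2.** *Take a ridgeless teacher and $\rho\ne0$. Let $\mu$ be the Marchenko–Pastur law with ratio $\gamma_1=\lim M/N_1<1$. Then*

$$\lim_{\gamma_1\uparrow1}R_0=R_{\rm base},\qquad \limsup_{\gamma_1\uparrow1}R_\kappa<R_{\rm base}\quad\text{for every }\kappa>0 .$$

## 5. Extension to multi-source data

Consider a fixed number $L$ of teachers. Each satisfies Assumptions 2.1–2.2 with its own $\mu,\varphi,\lambda_*,\rho$ and $\kappa$. The source domains are conditionally independent given $\beta_2$. Let $g_l$ be the random variable $g(w)$ of teacher $l$.

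**Theorem 5.1.** *Let $\omega$ have law $\operatorname{Law}(g_1^{-1}-1)\boxplus\cdots\boxplus\operatorname{Law}(g_L^{-1}-1)$. The optimal expected excess risk over all students converges to $\Psi\big((1+\omega)^{-1}\big)$. With no target data, it converges to $\mathbb E(1+\omega)^{-1}\int x\,\mu_2(dx)$.*

The second formula is the exact limit of data-free merging in this model. An asymptotically optimal merging rule is given in (12).

## 6. Conclusion

The value of a linear teacher under an unknown shift depends on how much it reveals about its own training inputs, and its unrelated outputs supply that information. We computed this value exactly and gave a student that attains it. The lower bound uses Gaussian parameters and noise, an unknown source orientation, and a single labeled target task. When the student has labels for proportionally many tasks, those labels also carry information about the source inputs, and the exact limit remains open.

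## A. Proofs

### A.1. Basic Tools

We use the following known results. Let $Z$ be an $M\times N$ matrix with entries as in Assumption 2.2(b), where $M/N\to\gamma\in(0,\infty)$. All moments of $\|Z\|/\sqrt M$ are bounded. Let $\Sigma\succeq0$ be deterministic and bounded, with limiting ESD $\nu$ not concentrated at zero.

**(T1)** (Couillet & Liao, 2022, Theorem 2.6.) Let $m$ be the Stieltjes transform solving $z=-1/m+\gamma\int x(1+mx)^{-1}\nu(dx)$. For bounded deterministic $D$ and $z\notin[0,\infty)$, almost surely

$$M^{-1}\operatorname{Tr}D\big[(\Sigma^{1/2}ZZ^\top\Sigma^{1/2}/N-z)^{-1}+(z+zm(z)\Sigma)^{-1}\big]\to0 .$$

**(T2)** (Silverstein & Choi, 1995.) The limiting ESD of $\Sigma^{1/2}ZZ^\top\Sigma^{1/2}/N$ has mass $\max(\nu\{0\},1-1/\gamma)$ at zero. On $(0,\infty)$ it has a continuous density, and $m$ extends continuously there.

**(T3)** (Voiculescu, 1991; Collins & Śniady, 2006.) Bounded symmetric matrices with convergent ESDs are asymptotically free when all but one are conjugated by independent Haar orthogonal matrices.

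**Normalization.** Put

$$b=\sqrt M\beta_2,\qquad t=\sqrt M\beta_{\mathsf t}^{(0)},\qquad B=\sqrt M(\beta_{\mathsf t}^{(1)},\dots,\beta_{\mathsf t}^{(K)}),\qquad A=\frac{X_2}{\sigma\sqrt M}.$$

Then $y:=y_2/\sigma=A^\top b+\eta$ with $\eta$ standard Gaussian. Let $F=f(S)$, $V=v(S)$, and

$$G=I-\rho^2F^2V^+=I-\rho^2S(S+\lambda_*)^{-1},\qquad e=G^{-1}(b-\rho FV^+t).$$

The assumptions give $0\le f\le Cv$ on $\mathcal S$, $\|V\|\le C$ and $cI\preceq G\preceq I$.

Given $O$, the columns of $B$ are i.i.d. $\mathcal N(0,V)$. They are conditionally independent of the centered Gaussian vector $(t,b,e)$, whose conditional covariances are

$$\mathbb Ett^\top=V,\quad \mathbb Ebt^\top=\rho F,\quad \mathbb Ebb^\top=I,\quad \mathbb Eet^\top=0,\quad \mathbb Eeb^\top=I,\quad \mathbb Eee^\top=G^{-1}. \tag{6}$$

The vector $-e$ is the score of $b$ given $(t,O)$. The law of $b$ given all the source data is $\mathcal N(\rho FV^+t,G)$.

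**Proof of Lemma 2.3.** Almost surely $\operatorname{rank}W=\min(K,\operatorname{rank}S)$, which settles the case $\kappa=0$.

Let $\kappa>0$. To each pair of eigenvalues of $S$ and $W$, assign mass $1/M$ times the squared inner product of their eigenvectors. This defines a probability measure whose support is bounded with probability tending to one. By (T1) with $D=h(S)$, it converges weakly in probability to a law satisfying (2).

By (T2), the only possible atom of $w$ is at zero, with mass $1-\min(\kappa,\alpha)$. This equals the limit of $1-\operatorname{rank}(W)/M$. No mass from positive eigenvalues therefore accumulates at zero, and (3) follows. ∎

For $\kappa>0$, the identities $\mathbb E[W\mid O]=V$ and $\mathbb E\operatorname{Tr}W^2=(1+1/K)\operatorname{Tr}V^2+(\operatorname{Tr}V)^2/K$ also give

$$\mathbb E[w\mid s]=v(s),\qquad \mathbb E(w-v(s))^2=\lim_M M^{-1}\mathbb E\|W-V\|_{\mathsf F}^2=\frac{(\mathbb Ev(s))^2}{\kappa}. \tag{7}$$

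**Lemma A.1.** *The functional $\Psi$ is well defined, continuous under convergence in law, and strictly increasing on constants. Also $\Psi(g)\le\Psi(\mathbb Eg)$, with equality only if $g$ is constant.*

*Let $\Gamma$ be a random matrix, independent of $X_2$, with $cI\preceq\Gamma\preceq I$ and an orthogonally invariant law. If its ESD tends to $\operatorname{Law}(g)$ in probability, then*

$$M^{-1}\mathbb E\operatorname{Tr}\Sigma_2(\Gamma^{-1}+AA^\top)^{-1}\to\Psi(g).$$

**Proof.** Unless $g\equiv0$, the right side of (5) is bounded and concave in $R$, and positive at $R=0$. It therefore crosses the diagonal exactly once, from above. Continuity of $\Psi$ follows from the weak continuity of $\boxtimes$ on measures with bounded support. Strict monotonicity on constants is immediate from (5).

For the inequality, take $a>0$ and deterministic $0\preceq D\preceq I$ with ESD tending to $\operatorname{Law}(g)$. Let $Y=I+a\Sigma_2^{1/2}ODO^\top\Sigma_2^{1/2}$ and $\bar Y=\mathbb EY$. By (T3),

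$$\int\frac{x}{1+ax}\,\nu(dx)=\lim_M a^{-1}\big(1-M^{-1}\mathbb E\operatorname{Tr}Y^{-1}\big).$$

Replacing $Y$ by $\bar Y$ amounts to replacing $g$ by $\mathbb Eg$. Moreover,

$$\mathbb EY^{-1}-\bar Y^{-1}=\mathbb E\big[\bar Y^{-1}(Y-\bar Y)Y^{-1}(Y-\bar Y)\bar Y^{-1}\big].$$

The normalized trace of this matrix is at least $c_a\operatorname{Var}(g)+o(1)$ with $c_a>0$. Comparing the crossings in (5) proves the inequality and its equality case.

For the limit, put $\tilde\Sigma=\Sigma_2^{1/2}\Gamma\Sigma_2^{1/2}$ and $\lambda=\sigma^2M/N_2$. The trace equals

$$\lambda\operatorname{Tr}\tilde\Sigma\big(\tilde\Sigma^{1/2}Z_2Z_2^\top\tilde\Sigma^{1/2}/N_2+\lambda\big)^{-1}.$$

By (T3), (T1) and bounded convergence, its normalized expectation tends to $R=\int x(1+mx)^{-1}\nu(dx)$, where $-\sigma^2\gamma_2=-1/m+\gamma_2R$. This is (5). ∎

Taking $\Gamma=I$ and $\Gamma=G$ justifies the interpretations of $R_{\rm base}$ and $R_{\rm pool}$.

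**Band parameters.** Take $\delta$ small enough that $w\le1/\delta$ almost surely. Let $\pi_j=\mathbb P(w\in J_j)$. If $\pi_j>0$, let $f_j$ and $v_j$ be the means of $f(s)$ and $v(s)$ given $w\in J_j$, and set

$$\xi_j=\rho f_j/v_j,\qquad g_j=1-\xi_j^2v_j .$$

If $\pi_j=0$, set $\xi_j=0$ and $g_j=1$. Then $|\xi_j|\le C$. Cauchy–Schwarz and $f^2/v=s/(s+\lambda_*)$ give $c\le g_j\le1$. Define

$$\Xi=\sum_j\xi_jP_j,\qquad \hat G=\sum_jg_jP_j,\qquad \hat e=\hat G^{-1}(b-\Xi t).$$

Write $t_j=P_jt$, $b_j=P_jb$, $e_j=P_je$, $u_j=b_j-\xi_jt_j$ and $\theta_j=t_j/\|t_j\|$.

**Lemma A.2.** *If $\pi_j>0$, then in probability*

$$\frac{\|t_j\|^2}{n_j}\to v_j,\qquad \frac{\|u_j\|^2}{n_j}\to g_j,\qquad \frac{u_j^\top e_j}{n_j}\to1,\qquad \frac{\theta_j^\top e_j}{\sqrt M}\to0,\qquad \frac{\theta_j^\top u_j}{\sqrt M}\to0 .$$

**Proof.** Given $(O,B)$, each inner product among $t_j,u_j,e_j$ is a Gaussian quadratic form with variance $O(M)$. Computing the means from (6) and (3) gives the first three limits, and also $t_j^\top u_j/n_j\to\rho f_j-\xi_jv_j=0$. The fourth limit holds because $e$ is conditionally independent of $t$.

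If $v_j>0$, the fifth limit now follows. If $v_j=0$, then $u_j=P_j(\rho FV^+t+Ge)$. The first term has conditional mean squared norm at most $\operatorname{Tr}P_jF^2V^+\le C\operatorname{Tr}P_jV=o_P(M)$. The second satisfies $\theta_j^\top Ge=O_P(1)$. ∎

The central result says that the score remains asymptotically linear after the unknown rotation is integrated out.

**Proposition A.3.** *Let $\bar e=\mathbb E[e\mid t,b,B]$. Then*

$$\limsup_{M\to\infty}M^{-1}\mathbb E\|\bar e-\hat e\|^2\le C\big(\sqrt\delta+\mathbb P(0<w\le2\sqrt\delta)\big).$$

The right side tends to zero with $\delta$. The proof is in Section A.6.

### A.2. Proof of Theorem 3.1

Let $Q=(\hat G^{-1}+AA^\top)^{-1}$ and consider the student $\hat b=Q(\hat G^{-1}\Xi t+Ay)$. Then $\|Q\|\le1$ and

$$b-\hat b=Q(\hat e-A\eta).$$

For random vectors, write $\langle x,x'\rangle_*=\mathbb E[x^\top\Sigma_2x']/M$. An estimator $\psi$ of $b$ has expected excess risk $\|b-\psi\|_*^2$. Put

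$$r_M=M^{-1}\mathbb E\operatorname{Tr}\Sigma_2Q,\qquad \Delta_M=\|Q(\bar e-\hat e)\|_* .$$

Condition on $(O,B,X_2)$. By (6), the centered Gaussian vector $e-A\eta$ is uncorrelated with $t$ and with $y$, so it is independent of $(t,y)$. Its covariance with $b$ is $I$. Every student $\psi$ of finite risk therefore satisfies

$$\langle b-\psi,\ Q(e-A\eta)\rangle_*=r_M .$$

Both $b-\psi$ and $Q$ are functions of $(t,b,B,X_2,\eta)$, and the conditional mean of $e$ given these variables is $\bar e$. We may thus replace $e$ by $\bar e$, which gives

$$\big\langle b-\psi,\ b-\hat b+Q(\bar e-\hat e)\big\rangle_*=r_M . \tag{8}$$

Taking $\psi=\hat b$ yields $\|b-\hat b\|_*\le\sqrt{r_M}+\Delta_M$. For general $\psi$, Cauchy–Schwarz in (8) then gives $r_M\le\|b-\psi\|_*(\sqrt{r_M}+2\Delta_M)$. Hence

$$\sqrt{r_M}-2\Delta_M\le\inf_\psi\|b-\psi\|_*\le\|b-\hat b\|_*\le\sqrt{r_M}+\Delta_M . \tag{9}$$

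By Proposition A.3, $\limsup_M\Delta_M\to0$ as $\delta\to0$. By Lemma A.1, $r_M\to\Psi(g^\delta)$, where $g^\delta=g_j$ on $\{w\in J_j\}$.

The dyadic partitions are nested and generate the Borel sets. By martingale convergence, the band means of $f(s)$ and $v(s)$ converge almost surely to their conditional means given $w$. The map $(x,x')\mapsto x^2/x'$ is continuous on $\{0\le x\le Cx'\}$, so $g^\delta\to g(w)$ almost surely. Thus $\Psi(g^\delta)\to R_\kappa$, and (9) proves the theorem. ∎

### A.3. Proof of Theorem 3.2

For a vector $a$ and a matrix $0\preceq\Gamma\preceq I$, define

$$\zeta[a,\Gamma]=A(A^\top\Gamma A+I)^{-1}(y-A^\top a),\qquad b[a,\Gamma]=a+\Gamma\zeta[a,\Gamma].$$

Then $\hat b=b[\Xi t,\hat G]$ and $\sqrt M\beta_{\mathsf s}=b[\sqrt M\beta_0,\tilde G]$. Since $\zeta[a,\Gamma]=A(y-A^\top b[a,\Gamma])$, subtraction gives

$$(I+\Gamma'AA^\top)\big(b[a',\Gamma']-b[a,\Gamma]\big)=a'-a+(\Gamma'-\Gamma)\zeta[a,\Gamma].$$

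The matrix on the left has inverse $I-\Gamma'A(I+A^\top\Gamma'A)^{-1}A^\top$. Therefore

$$\|b[a',\Gamma']-b[a,\Gamma]\|\le(1+\|A\|^2)\big(\|a'-a\|+\|(\Gamma'-\Gamma)\zeta[a,\Gamma]\|\big). \tag{10}$$

Consider a band with $\pi_j>0$. The pair $(\theta_j,b)$ has a rotation-invariant law and is independent of $(A,\eta)$. The quantity $a_M=\operatorname{Tr}AA^\top/M$ converges in probability to a positive constant. On $\{t_j\ne0\}$, the variance bound for bilinear forms in a Haar matrix gives

$$\theta_j^\top AA^\top\theta_j=a_M+O_P(M^{-1/2}),\qquad \theta_j^\top Ay=a_M\,\theta_j^\top b+O_P(1).$$

By Lemma A.2, the unconstrained least squares coefficient of $A^\top\theta_j$ is thus

$$\theta_j^\top b+O_P(1)=\xi_j\|t_j\|+o_P(\sqrt M).$$

Because $\xi_j^2v_j<1$, the constraint is inactive with probability tending to one. Hence $\|(\hat\xi_j-\xi_j)t_j\|=o_P(\sqrt M)$, which is also trivially true on $\{t_j=0\}$. It follows that $\hat g_j\to g_j$.

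For a band with $\pi_j=0$, the constraint gives $\|\hat\xi_jt_j\|^2\le n_j=o_P(M)$. Given $(O,B,X_2)$, the vector $\zeta=\zeta[\Xi t,\hat G]$ is centered Gaussian with covariance of norm at most $C(1+\|A\|)^4$. So $\|\zeta\|^2=O_P(M)$, and $\|P_j\zeta\|^2=o_P(M)$ for such a band.

Now (10) gives $\|\beta_{\mathsf s}-\hat b/\sqrt M\|\to0$ in probability. All moments of this quantity are bounded, since $\|\beta_0\|\le1$. The convergence therefore holds in $L^2$, and (9) completes the proof. ∎

### A.4. Proofs of the corollaries

Write $\hat f=\mathbb E[f(s)\mid w]$ and $\hat v=\mathbb E[v(s)\mid w]$. Let $g_*=1-\rho^2(\mathbb Ef)^2/\mathbb Ev$, so that $R_0=\Psi(g_*)$.

**Corollary 3.4.** A student may discard outputs, and the teacher is a function of the source data. This gives monotonicity and $R_{\rm pool}\le R_\kappa$. Since $g_*<1$, we have $R_0<R_{\rm base}$.

(i) Cauchy–Schwarz gives $\mathbb Eg(w)\le g_*$, with equality only if $\hat f$ is a constant multiple of $\hat v$. Suppose $R_\kappa=R_0$. Lemma A.1 then forces $g(w)=g_*$ almost surely. Thus $\hat f$ is a positive multiple of $\hat v$ and $\hat f^2/\hat v$ is constant, so $\hat v$ is constant. By (7),

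$$0=\operatorname{Cov}(\hat v,w)=\operatorname{Cov}(v(s),w)=\operatorname{Var}v(s).$$

Conversely, if $v(s)$ is constant, then (2) shows that $s$ and $w$ are independent, so $g(w)=g_*$.

(ii) If $v$ is injective on the compact set $\mathcal S$, then $f=h\circ v$ for some bounded continuous $h$ on $\mathbb R$. By (7), as $\kappa\to\infty$,

$$\mathbb E(f(s)-\hat f)^2\le\mathbb E\big(h(v(s))-h(w)\big)^2\to0,\qquad \mathbb E(v(s)-\hat v)^2\to0 .$$

So $g(w)$ converges in law to $1-\rho^2s/(s+\lambda_*)$, and Lemma A.1 applies.

For ridge regression, $v'(s)$ has the sign of $\lambda_*\lambda_{\mathsf t}+(2\lambda_{\mathsf t}-\lambda_*)s$. For ridgeless regression, $v(s)=(1+\lambda_*/s)\mathbf 1\{s>0\}$. Both are injective in the stated cases.

(iii) Here $F=V\preceq I$, and the Bayes estimator with all the source data is $b[\rho t,G]$. Let $W'$ be $W$ with its eigenvalues truncated at $1$, and use the student $b[\rho t,I-\rho^2W']$. Its risk exceeds the Bayes risk by its squared $\|\cdot\|_*$-distance to $b[\rho t,G]$.

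Given $(O,B,X_2)$, the vector $\zeta[\rho t,G]$ is centered with covariance at most $AA^\top$. By (10), that squared distance is at most $C\,\mathbb E\|W'-V\|_{\mathsf F}^2/M$. Truncation is the Frobenius projection onto $\{0\preceq\Gamma\preceq I\}$, which contains $V$. Hence $\|W'-V\|_{\mathsf F}\le\|W-V\|_{\mathsf F}$, and (7) finishes the proof. ∎

**Corollary 4.1.** We have $f=\mathbf 1\{s>0\}$, and $v\to f$ uniformly on $\mathcal S$ as $\lambda_*\to0$. By (4), $w>0$ implies $s>0$. Therefore $\mathbb P(s>0\mid w=0)=(\alpha-\kappa')/(1-\kappa')$.

In the limit, $g(w)$ equals $0$ with probability $\kappa'$ and $q=(1-\alpha)/(1-\kappa')$ otherwise. With $x=\sigma^2+R$, equation (5) becomes

$$(x-\sigma^2)(x+q/\gamma_2)=(1-\kappa')qx .$$

Its positive root tends to $q(1-\kappa'-1/\gamma_2)_+$ as $\sigma\to0$. ∎

**Corollary 4.2.** Here $f=1$ and $\mathbb Ev=1+\lambda_*/(1-\gamma_1)\to\infty$. So $g_*\to1$, which proves the first claim.

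For the second, monotonicity lets us assume $\kappa<1$. By (4), $\mathbb E[v\mid w=0]=\kappa/(m_0(1-\kappa))$, and hence

$$1-\mathbb Eg(w)\ge\rho^2(1-\kappa)^2m_0/\kappa .$$

The laws of $v(s)$ are tight as $\gamma_1\uparrow1$, since the limiting Marchenko–Pastur law has no atom at zero. The equation $\int m_0v(1+m_0v)^{-1}d\mu=\kappa$ therefore keeps $m_0$ away from zero. The bound $R_\kappa\le\Psi(\mathbb Eg(w))$ completes the proof. ∎

### A.5. Proof of Theorem 5.1

Attach a superscript $l$ to the quantities of teacher $l$. Condition on all the rotations. The $t^l$ are independent given $b$, so by Bayes' rule the negative score of $b$ given all the $t^l$ is

$$e=b+\sum_l(e^l-b).$$

As a Gaussian conditional score, $e$ is uncorrelated with every $t^l$ and has covariance $I$ with $b$.

The triples $(O^l,t^l,B^l)$ are independent given $b$. The conditional mean of $e$ given $b$ and all the teachers is therefore $\bar e=b+\sum_l(\bar e^l-b)$. Define

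$$\hat e=b+\sum_l(\hat e^l-b)=\hat G^{-1}(b-a), \tag{11}$$

where

$$\hat G^{-1}=I+\sum_l\big((\hat G^l)^{-1}-I\big),\qquad a=\hat G\sum_l(\hat G^l)^{-1}\Xi^lt^l . \tag{12}$$

Proposition A.3, applied to each teacher, gives $\lim_{\delta\to0}\limsup_MM^{-1}\mathbb E\|\bar e-\hat e\|^2=0$. Thus (8) and (9) hold with $a$ in place of $\Xi t$.

The matrices $\hat G^l$ are independent and orthogonally invariant. By (T3), the ESD of $\hat G^{-1}-I$ converges to the free additive convolution of the laws of $1/g_l^\delta-1$. Apply Lemma A.1 and let $\delta\to0$.

With no target data, $A=0$ and $\hat b=a$. Then $r_M=M^{-2}\operatorname{Tr}\Sigma_2\cdot\mathbb E\operatorname{Tr}\hat G$, which gives the second formula. ∎

### A.6. Proof of Proposition A.3

We show that the law of the eigenvectors of $W$ is nearly invariant under rotations within a band. We then use the rotations that fix $t_j$ and $b_j$ to show that the conditional mean of $e_j$ nearly lies in their span.

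**Step 1: coordinates.** Put $V^\circ=O^\top VO$, which is deterministic, and $(t^\circ,b^\circ,e^\circ)=(O^\top t,O^\top b,O^\top e)$. We may write $B=O(V^\circ)^{1/2}Z$, where $Z$ is standard Gaussian and $O$, $Z$, $(t^\circ,b^\circ,e^\circ)$ are independent. Diagonalize

$$W^\circ:=O^\top WO=U\Lambda U^\top,\qquad \lambda_1\ge\dots\ge\lambda_M,$$

choosing $U$ uniformly among all such orthogonal matrices. Let $r=\operatorname{rank}W$. The $r$ positive eigenvalues are almost surely distinct.

The joint law is unchanged when $B$ is multiplied on the right by an orthogonal matrix. Hence $\bar e=\mathbb E[e\mid t,b,W]$. The matrix $OU$ is Haar and independent of $(U,\Lambda,t^\circ,b^\circ,e^\circ)$.

From now on we express $t,b,e,\hat e$ in the basis $OU$, so that $t=U^\top t^\circ$, and likewise for $b$ and $e$. A subscript $j$ denotes the block of coordinates $i$ with $\lambda_i\in J_j$. In these coordinates let $\mathcal G=\sigma(\Lambda,t,b)$. Conditioning additionally on $OU$ and using Jensen's inequality, we obtain

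$$\mathbb E\|\bar e-\hat e\|^2\le\sum_j\mathbb E\big\|\mathbb E[x_j\mid\mathcal G]\big\|^2,\qquad x_j:=e_j-u_j/g_j . \tag{13}$$

Given $(U,\Lambda)$, each $x_j$ is centered Gaussian with covariance of norm at most $C$.

Call a band *regular* if $\pi_j>0$ and either $j=0$ or $J_j\subset(\sqrt\delta,\infty)$. Since $\mathbb E\|x_j\|^2\le C\,\mathbb En_j$, the other bands contribute at most

$$CM\,\mathbb P(0<w\le2\sqrt\delta)+o(M) \tag{14}$$

to (13).

**Step 2: the law of $U$.** Put $T=U^\top(V^\circ)^+U$ and $H(U)=\frac K2\operatorname{Tr}(T\Lambda)$.

Consider a reference model in which $V^\circ$ is replaced by the projection onto its range. There, given $\Lambda$, the first $r$ columns of $U$ form a uniform frame in that range, and the others form a uniform completion. This law is invariant under right multiplication by $\mathrm O(r)\times\mathrm O(M-r)$.

The likelihood ratio of the true model to the reference model is proportional to $\exp(-H(U)+\frac K2\operatorname{Tr}\Lambda)$. So, given $\Lambda$, the true law of $U$ has density proportional to $e^{-H}$ with respect to this invariant law.

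Let $p,q$ be orthonormal vectors, both supported on the first $r$ coordinates or both on the remaining ones. Let $Y=pq^\top-qp^\top$, and let $\partial$ denote the derivative along $Ue^{\epsilon Y}$ at $\epsilon=0$. Then

$$\partial T=TY-YT,\qquad \partial e=-Ye,\qquad \partial H=q^\top\Omega p,\qquad\text{where }\ \Omega=K(\Lambda T-T\Lambda).$$

The matrix $\Omega$ is antisymmetric. For smooth $\Phi(U)$, integration by parts gives

$$\mathbb E[\partial\Phi\mid\Lambda]=\mathbb E[\Phi\,q^\top\Omega p\mid\Lambda]. \tag{15}$$

**Step 3: $\Omega$ is small within bands.** Let $\tau_i=\mathbb E[T_{ii}\mid\Lambda]$. For distinct $i,k\le r$, take $q$ and $p$ to be the $i$th and $k$th basis vectors. Then $\partial T_{ik}=T_{kk}-T_{ii}$. Applying (15) to $\Phi=\Omega_{ik}=K(\lambda_i-\lambda_k)T_{ik}$ gives

$$\mathbb E[\Omega_{ik}^2\mid\Lambda]=K(\lambda_i-\lambda_k)(\tau_k-\tau_i). \tag{16}$$

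The left side is nonnegative, so $0\le\tau_1\le\dots\le\tau_r$.

The matrix $\Lambda^{1/2}T\Lambda^{1/2}$ has the same nonzero eigenvalues as $((V^\circ)^+)^{1/2}W^\circ((V^\circ)^+)^{1/2}$. Its norm is therefore at most $\|Z\|^2/K$. Hence the principal submatrix of $T$ on $\{i:\lambda_i>\sqrt\delta\}$ has norm at most $\|Z\|^2/(K\sqrt\delta)$.

Let $\Omega_j$ be the diagonal block of $\Omega$ for band $j$. Then $\Omega_0=0$. For a regular band $j\ge1$, (16) bounds $\mathbb E[\|\Omega_j\|_{\mathsf F}^2\mid\Lambda]/n_j^2$ by $K\delta$ times the oscillation of $\tau_i$ over the band. By monotonicity these oscillations telescope, so

$$\sum_{j\text{ regular}}\mathbb E\,\frac{\|\Omega_j\|_{\mathsf F}^2}{n_j^2}\le K\delta\cdot\frac{\mathbb E\|Z\|^2}{K\sqrt\delta}\le C\sqrt\delta\,M . \tag{17}$$

Subtracting a scalar from the block of $\Lambda$ does not change $\Omega_j$. This gives, for every regular band,

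$$\|\Omega_j\|\le2\sqrt\delta\,\|Z\|^2 . \tag{18}$$

**Step 4: rotations that fix $t_j$ and $b_j$.** Fix a regular band. The event $\{n_j\ge\pi_jM/2\}$ is $\Lambda$-measurable and has probability tending to one. Its complement contributes $o(M)$ to (13), so we work on this event.

Let $\Pi$ be the projection of $\mathbb R^{n_j}$ onto $\operatorname{span}(t_j,b_j)^\perp$, and put $\ell=\operatorname{rank}\Pi-1\ge n_j-3$.

Condition on $\Lambda$, on $(t^\circ,b^\circ,e^\circ)$, and on the coset of $U$ under rotations of band $j$. Under the reference law, $U$ is uniform on that coset. Conditioning further on $(t_j,b_j)$ leaves $U$ uniform on a coset of the subgroup that fixes these two vectors. Under the true law it has density proportional to $e^{-H}$ on that coset.

This conditioning refines $\mathcal G$. Thus (15) holds conditionally on $\mathcal G$ for $\mathcal G$-measurable orthonormal vectors $p,q$ in the range of $\Pi$, and $\Phi$ may depend on $e^\circ$.

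Take $\Phi=q^\top e_j$, so that $\partial\Phi=p^\top e_j$. Then

$$\mathbb E[p^\top e_j\mid\mathcal G]=-\mathbb E[p^\top\Omega_j\,qq^\top e_j\mid\mathcal G].$$

Complete $p$ to an orthonormal basis of the range of $\Pi$, and sum over the other $\ell$ basis vectors $q$. Using $p^\top\Omega_jp=0$ and $\Pi e_j=\Pi x_j$, we obtain

$$\ell\,\Pi\,\mathbb E[x_j\mid\mathcal G]=-\Pi\,\mathbb E[\Omega_j\Pi x_j\mid\mathcal G].$$

Consequently,

$$\big\|\mathbb E[x_j\mid\mathcal G]\big\|\le\mathbb E\Big[\Big(1+\frac{\|\Omega_j\|}{\ell}\Big)\|(I-\Pi)x_j\|+\frac{\|\Omega_jx_j\|}{\ell}\ \Big|\ \mathcal G\Big]. \tag{19}$$

**Step 5: conclusion.** The range of $I-\Pi$ is spanned by $\theta_j$ and $u_j/\|u_j\|$. By Lemma A.2, these vectors are asymptotically orthogonal, and each has inner product $o_P(\sqrt M)$ with $x_j$. Hence $\|(I-\Pi)x_j\|=o_P(\sqrt M)$.

For fixed $\delta$, all moments of $\|x_j\|/\sqrt M$ are bounded, and by (18) so are those of $\|\Omega_j\|/\ell$. The first term in (19) is therefore $o(\sqrt M)$ in $L^2$.

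For the second term, $\Omega_j$ is a function of $(U,\Lambda)$, so

$$\mathbb E[\|\Omega_jx_j\|^2\mid U,\Lambda]\le C\|\Omega_j\|_{\mathsf F}^2.$$

Thus every regular band satisfies

$$\mathbb E\big\|\mathbb E[x_j\mid\mathcal G]\big\|^2\le C\,\mathbb E\frac{\|\Omega_j\|_{\mathsf F}^2}{n_j^2}+o(M).$$

Summing over the finitely many regular bands by (17), and adding (14), proves the proposition. ∎
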